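\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{The edge of a trapped self-repelling polymer\\ and the Tracy--Widom $\beta$ laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extremes of the one-dimensional Edwards polymer, a Brownian path of duration $T$ with self-repulsion of strength $g$, in the potential $f|x|$. Let $\beta=4g/f$. For a ring polymer and every $\beta>0$, we prove that the maximum, centered at $\sqrt{\beta T/2}$, converges as $T\to\infty$ to an explicit multiple of a Tracy--Widom variable of index $\beta$. The same holds for an open chain if $\beta\le6$. This value marks a transition: for $\beta>6$ the free end of the chain is bound to an edge. For rings at fixed chemical potential, the limit theorem extends to rescaled symmetric convex traps that are differentiable at the edge. The proofs rest on an exact identity at finite $N$, which represents the largest eigenvalue of the Gaussian $\beta$-ensemble as the extinction time of a weighted Feller diffusion. For $\beta=2$, the function that carries this identity is a kernel from the formula of Perret and Schehr for the first gap of the GUE.
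\end{abstract}

\section{Introduction and summary of main results}

Two examples have guided much of the work on extreme values of strongly correlated variables: Brownian motion and the eigenvalues of random matrices (see \cite{PrS} for a review). In both, one may study the maximum itself and also the ``crowding'' just below it \cite{SM}. For Brownian motion, crowding is measured by the local time near the maximum \cite{PCMS}. For the Gaussian Unitary Ensemble (GUE), Perret and Schehr \cite{PS} expressed the density of near-extreme eigenvalues and the law of the first gap through a Lax pair for Painlev\'e XXXIV. Tail asymptotics for this gap were recently proved by Liu \cite{Liu}, and general $\beta$ was discussed heuristically in \cite{PS2}. In this paper we show that the two examples are directly related. When a Brownian path repels itself and is confined by a constant force, its maximum has the same limit law as the largest eigenvalue of a random matrix.

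On the matrix side we consider the Gaussian $\beta$-ensemble, with joint density
\begin{equation}\label{gbe}
\frac1{Z_N}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,e^{-\frac\beta4\sum_{i=1}^N\lambda_i^2},\qquad\beta>0 .
\end{equation}
Ram\'irez, Rider and Vir\'ag \cite{RRV} proved that
\begin{equation}\label{rrv}
N^{1/6}(\lmax-2\sqrt N)\Rightarrow\chi_\beta ,
\end{equation}
where $-\chi_\beta$ is the lowest Dirichlet eigenvalue of $-\partial_x^2+x+\frac2{\sqrt\beta}w'(x)$ on $\R_+$ and $w'$ is white noise. The law of $\chi_\beta$ is the Tracy--Widom law of index $\beta$, first found for $\beta=2$ in \cite{TW}. It has a density \cite{BK}. It is weakly continuous in $\beta$, because the variational formula of \cite{RRV} makes $-\chi_\beta$ a finite concave function of $2/\sqrt\beta$. We use no other property of $\chi_\beta$.

On the polymer side, let $(B_t)_{0\le t\le T}$ start at $0$, and let $L(x)$ be its occupation density, so that $\int L=T$. Given $g,f>0$, set
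\begin{equation}\label{ham}
H_T=g\int_\R L(x)^2dx+f\int_0^T|B_t|\,dt .
\end{equation}
The first term is the Edwards interaction \cite{Ed}, formally $g\iint\delta(B_t-B_{t'})\,dt\,dt'$. The \emph{ring} is the probability measure with density proportional to $e^{-H_T}$ with respect to the standard Brownian bridge from $0$ to $0$. The \emph{open chain} is defined in the same way from Wiener measure. We put
\begin{equation}\label{param}
\beta=\frac{4g}f,\qquad\sigma=\Big(\frac{\beta^2}{8f}\Big)^{1/3},\qquad m=\sqrt{\frac{\beta T}2}.
\end{equation}
The upper and lower \emph{edges} of the path are the elements of $C(\R)\times\R$ given by
\begin{equation}\label{edges}
\big(y\mapsto L(m+y),\ \max B-m\big),\qquad\big(y\mapsto L(-m-y),\ -\min B-m\big).
\end{equation}
Here $C(\R)$ carries the topology of locally uniform convergence. Our main result is the following.

\begin{theorem}\label{main}
Fix $g,f>0$. Consider the ring with any $\beta>0$, or the open chain with $\beta\le6$. As $T\to\infty$,
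\[
\sigma^{-1}\Big(\max_{t\le T}B_t-\sqrt{\beta T/2}\Big)\Rightarrow\chi_\beta .
\]
More precisely, the two edges converge jointly in law to independent copies of a pair $(\cL,\zeta_\infty)$, where $\zeta_\infty=\sup\{y:\cL(y)>0\}$ has the law of $\sigma\chi_\beta$.
\end{theorem}

The process $\cL$, constructed in Proposition \ref{edge}, describes the crowding of monomers near the maximum. The laws of the orthogonal, unitary and symplectic ensembles occur at $g/f=1/4$, $1/2$ and $1$. The restriction for the open chain comes from a transition of its free end.

\begin{theorem}\label{free}
For the open chain, the following hold as $T\to\infty$.
\begin{itemize}
\item[(i)] If $\beta<6$, then $|B_T|/m$ converges to the law with density $\frac{6-\beta}4(1-u)^{(2-\beta)/4}$ on $(0,1)$.
\item[(ii)] If $\beta=6$, then $m-|B_T|\to+\infty$ in probability, and $\log(m-|B_T|)/\log m$ converges to the uniform law on $(0,1)$.
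\item[(iii)] If $\beta>6$, then $|B_T|-m$ is tight.
\end{itemize}
For every $\beta>0$, the edge on the side opposite to $B_T$ converges in law to $(\cL,\zeta_\infty)$.
\end{theorem}

The connection with \eqref{gbe} is already exact at finite $N$. For $r\ge0$ and $y\in\R$, define
\begin{equation}\label{psi}
\Psi_N(r,y)=e^{-\frac{(y+r)^2}4-\frac{(\beta-1)y^2}4}\int_{(-\infty,y)^{N-1}}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^{N-1}(y+r-\lambda_i)(y-\lambda_i)^{\beta-1}e^{-\frac\beta4\lambda_i^2}\,d\lambda_i .
\end{equation}
The density of $\lmax$ is $N\Psi_N(0,y)/Z_N$. Under $\E_{s,\ell}$, let $X$ be Feller's diffusion $dX_y=2\sqrt{X_y}\,dw_y$, started from $X_s=\ell$, and let $\zeta$ be the time at which it is absorbed at $0$.

\begin{theorem}\label{finite}
Let $N\ge1$ and $\beta>0$, and set
\[
N'=N+\frac12-\frac1\beta,\qquad W_N(y,\ell)=\frac{\beta^2}{32}\,\ell\,\Big[\Big(y+\frac{\beta\ell}4\Big)^2-4N'\Big].
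\]
For every $s\in\R$, as measures on $t>s$,
\[
\mathbb P(\lmax\in dt)=\frac N{2Z_N}\int_0^\infty d\ell\ \Psi_N\Big(\frac{\beta\ell}4,s\Big)\,\E_{s,\ell}\Big[e^{-\int_s^\zeta W_N(y,X_y)dy};\ \zeta\in dt\Big].
\]
\end{theorem}

The function \eqref{psi} is suggested by \cite{PS}. For $\beta=2$ it equals, up to normalization, $\mathbb P(\lmax\le y)K_N(y+r,y)$, where $K_N$ is the kernel of the orthogonal polynomials on $(-\infty,y)$ used there. Perret and Schehr obtain the first gap by continuing this kernel beyond the wall $y$, where it is positive and decays. Theorem \ref{finite} interprets the continuation for every $\beta$: the distance $r$ beyond the wall is the state of a diffusion. By the Ray--Knight theorems, that state is a Brownian local time. The shift $N'$ is the one found in \cite{FT} for optimal soft edge scaling.

At fixed chemical potential, the limit depends on the trap only through its slope at the edge.

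\begin{theorem}\label{convex}
Let $v:\R\to\R$ be even and convex, with $v(0)=0<v(1)$, and differentiable at $1$. Put $f=v'(1)$, and define $\beta,\sigma$ by \eqref{param}. For a parameter $m>0$, let $V(x)=m\,v(x/m)$ and $\mu=V(m)$. Sample a duration $T$ and a Brownian bridge of that duration with weight
\[
(2\pi T)^{-1/2}\exp\Big(\mu T-g\int L^2-\int_0^TV(B_t)\,dt\Big)\,dT .
\]
As $m\to\infty$, the edges \eqref{edges} converge jointly in law to independent copies of $(\cL,\zeta_\infty)$.
\end{theorem}

Several ingredients have a history. Van der Hofstad, den Hollander and K\"onig \cite{HHK1,HHK2} analyzed the untrapped Edwards model through the Ray--Knight theorems and the operators $2\ell\partial_\ell^2+2\partial_\ell+a\ell-\ell^2$. The Airy function appears in their work, and its first zero gives the free energy of the untrapped ring \cite{MS}. The typical geometry of self-repelling polymers in a force field is studied in \cite{KV}. The linear equation that we derive for $\Psi_N$ belongs to the family of quantum Painlev\'e equations, which are known to have $\beta$-integral solutions \cite{Nag} and to govern spiked Tracy--Widom laws \cite{BV,Rum}. The functional $\int L^2$ also occurs, with the attractive sign, in the formula of Gorin and Shkolnikov \cite{GS} for the expected trace of the stochastic Airy semigroup. To our knowledge, neither the representation of Theorem \ref{finite} nor Tracy--Widom fluctuations for the Edwards model have been obtained before.

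The paper is organized as follows. Section 2 proves the finite $N$ formula. In Section 3 we let $N\to\infty$ and construct $\cL$. Section 4 applies this to the polymer and proves Theorems \ref{main}, \ref{free} and \ref{convex}. We conclude in Section 5. Three technical lemmas are proved in Appendices A and B.

\section{An exact formula for finite $N$}

\subsection{Introducing squared Bessel processes}

We write BESQ$^\delta$ for the diffusion on $[0,\infty)$ with generator $2\ell\partial_\ell^2+\delta\partial_\ell$. Feller's diffusion is BESQ$^0$. For $\delta=2,4$, it is the squared modulus of Brownian motion in $\R^\delta$. We recall some standard facts from \cite[Ch.~XI]{RY} and \cite{PY}.

These processes are invariant when time and state are multiplied by the same constant. A sum of independent BESQ$^\delta$ and BESQ$^{\delta'}$ processes is BESQ$^{\delta+\delta'}$. For $\delta\in\{0,2\}$, on the event $\{X_t>0\}$, the law of $\sqrt X$ on $[s,t]$ has density
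\begin{equation}\label{girs}
\Big(\frac{X_t}{X_s}\Big)^{(\delta-1)/4}\exp\Big(-\frac{(\delta-1)(\delta-3)}8\int_s^t\frac{dy}{X_y}\Big)
\end{equation}
with respect to Brownian motion killed at $0$. In particular, BESQ$^2$ has density
\begin{equation}\label{rn}
\mathbf 1_{\{X_t>0\}}\Big(\frac{X_t}{X_s}\Big)^{1/2}\exp\Big(\frac12\int_s^t\frac{dy}{X_y}\Big)
\end{equation}
with respect to BESQ$^0$. Between positive values, BESQ$^0$ and BESQ$^4$ have the same bridges. Finally, BESQ$^0$ started from $\ell$ at time $s$ satisfies $\mathbb P(\zeta\le s+u)=e^{-\ell/2u}$. Given $\zeta=s+u$, its time reversal is a BESQ$^4$ bridge from $0$ to $\ell$ of duration $u$.

\subsection{A linear equation for $\Psi_N$ and the proof of Theorem \ref{finite}}

Let $n=N-1$ and $x_i=y-\lambda_i$. Write $\langle\cdot\rangle$ for integration over $(0,\infty)^n$ against
\[
\omega(x)=\prod_{i<j}|x_i-x_j|^\beta\prod_ix_i^{\beta-1}e^{-\beta(y-x_i)^2/4}.
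\]
Put $P(r)=\prod_i(r+x_i)$ and $P_i=P/(r+x_i)$. The integral in \eqref{psi} is $\Phi=\langle P\rangle$, and
\[
\Phi_y=-\frac\beta2\Big\langle P\sum_i(y-x_i)\Big\rangle .
\]
The function $x_iP_i\omega$ is absolutely continuous in $x_i$ and vanishes at $0$ and $\infty$. Since $P_i$ does not depend on $x_i$, integrating $\sum_i\partial_{x_i}(x_iP_i\omega)$ gives
\[
\Big\langle\sum_iP_i\Big(1+\frac12x_i(y-x_i)+\sum_{j\ne i}\frac{x_i}{x_i-x_j}\Big)\Big\rangle=0 .
\]
We have $\sum_iP_i=P'$. Pairing $(i,j)$ with $(j,i)$, and using $x_iP_i=P-rP_i$, we also find
\[
\sum_{i\ne j}\frac{x_iP_i}{x_i-x_j}=\frac r2P'',\qquad\sum_ix_i(y-x_i)P_i=P\sum_i(y-x_i)-r\big[(y+r)P'-nP\big].
\]
Hence
\[
\frac2\beta\Phi_y=r\Phi_{rr}+2\Phi_r-r(y+r)\Phi_r+nr\Phi .
\]
After multiplication by the Gaussian prefactor in \eqref{psi}, this becomes
\[
\frac2\beta\partial_y\Psi_N=r\partial_r^2\Psi_N+2\partial_r\Psi_N-r\Big(\frac{(y+r)^2}4-N'\Big)\Psi_N .
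\]
Thus $\psi(\ell,y)=\Psi_N(\beta\ell/4,y)$ solves
\begin{equation}\label{pde}
\partial_y\psi=(2\ell\partial_\ell^2+4\partial_\ell)\psi-W_N\psi .
\end{equation}

Let $Y$ be BESQ$^4$ started from $0$, and let $u=t-s$. On $[0,\infty)\times[s,t]$, the function $\psi$ is smooth and bounded, and $W_N$ is bounded below. By \eqref{pde} and It\^o's formula,
\[
\psi(0,t)=\E\Big[\psi(Y_u,s)\,e^{-\int_0^uW_N(t-\tau,Y_\tau)d\tau}\Big].
\]
Condition on $Y_u=\ell$ and reverse time. The density of $Y_u$ at $\ell$ is $\ell e^{-\ell/2u}/(4u^2)$, which is half the density of $\zeta$ at $t$ for BESQ$^0$ started from $(s,\ell)$. Therefore
\[
2\psi(0,t)\,dt=\int_0^\infty d\ell\,\psi(\ell,s)\,\E_{s,\ell}\Big[e^{-\int_s^\zeta W_N(y,X_y)dy};\ \zeta\in dt\Big],
\]
which is Theorem \ref{finite}.\qed

\section{Large $N$ asymptotics and the edge process}

All potentials $W(y,\ell)$ below are continuous, vanish at $\ell=0$, and satisfy $\int_s^\infty\sup_\ell W_-(y,\ell)\,dy<\infty$ for every $s$. Let $P^W_{s,\ell}$ be the law of BESQ$^0$ started from $(s,\ell)$, weighted by $\exp(-\int_s^\infty W(y,X_y)dy)$ and normalized. These laws define a continuous, time-inhomogeneous strong Markov process, equivalent to BESQ$^0$. We write
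\[
P^W_{s,\nu}=\int\nu(d\ell)\,P^W_{s,\ell},\qquad\hat P^W_{s,\ell}=P^W_{s,\ell}(\,\cdot\mid\zeta>s+1).
\]
Theorem \ref{finite} says that, for a suitable probability measure $\nu$, the law of $\zeta$ under $P^{W_N}_{s,\nu}$ is that of $\lmax$ conditioned on $\lmax>s$. The polymer will lead to a diffusion of the same kind, with a different initial law. We must show that this initial law is forgotten.

\subsection{Regime (i): in the bulk}

We use stochastic domination for the pointwise order on paths. Take a squared Bessel process or bridge of piecewise constant dimension. Weight it by $\exp(-\int W(y,X_y)dy)$, by finitely many functions of single values $X_y$, and possibly by the indicator that $X$ stays on one side of a level. The resulting transition kernels are totally positive of order two, by the path-switching argument of Karlin and McGregor \cite{KM}. The FKG and Holley inequalities \cite{KR} therefore apply to all finite-dimensional marginals, and by approximation to the paths. They give:
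\begin{itemize}
\item[(M1)] a further weight that is increasing in the path raises the law, and a decreasing one lowers it;
\item[(M2)] the law is increasing in the prescribed boundary values.
\end{itemize}

In this subsection the potential has the form
\[
W(y,\ell)=g\ell^2-2g\varrho(y)\ell=g(\ell-\varrho(y))^2-g\varrho(y)^2,
\]
where $\varrho_+$ is $\Lambda$-Lipschitz. The positive constants $c,C,a_0$ in the next two lemmas depend only on $g$ and $\Lambda$. The lemmas say that, where $\varrho$ is large, the process survives and stays close to $\varrho$. They are proved in Appendix A.

\begin{lemma}\label{survive}
If $a=\varrho(s)\ge a_0$, then $\hat P^W_{s,\ell}(\zeta\le s+2)\le e^{-ca^2}$ for all $\ell>0$. The same bound holds if the underlying process has dimension $2$ on $[s,s+1]$ and dimension $0$ afterwards.
\end{lemma}

Suppose that $\varrho(y)\ge c_1|y|$ on $[s,0]$. Summing over unit intervals with the Markov property gives
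\begin{equation}\label{ext}
\hat P^W_{s,\ell}(\zeta\le t)\le Ce^{-ct^2},\qquad t\le0,\ \ell>0,
\end{equation}
with constants that now also depend on $c_1$.

\begin{lemma}\label{conc}
Let $I=[y_0-4,y_0+4]$ and $a=\varrho(y_0)\ge a_0$. Take $k\le2$ points $b_j\in I$, not necessarily distinct, and let $D$ be a union of components of $I\setminus\{b_1,\dots,b_k\}$. Weight a BESQ$^2$ bridge on $I$, with arbitrary positive end values, by
\[
R\,e^{-g\int_I(X-\varrho)^2},\qquad R=\prod_{j=1}^kX_{b_j}^{1/2}\,\exp\Big(-\frac12\int_D\frac{dy}{X_y}\Big).
\]
Under the normalized law,
\[
\mathbb P\Big(\sup_{|y-y_0|\le1}|X_y-a|>3a^{7/8}\Big)\le Ce^{-ca^{3/4}} .
\]
\end{lemma}

By \eqref{rn}, the case $k=0$, $D=I$ is the law of $X$ on $I$ under $P^W$, given positive end values. The points $b_j$ will account for the ends of the polymer.

\subsection{Regime (ii): near the edge}

From now on, $W$ without a subscript denotes
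\begin{equation}\label{W}
W(y,\ell)=g\ell^2+fy\ell,
\end{equation}
for which $\varrho(y)=-2y/\beta$.

\begin{lemma}\label{stable}
Let $W_n\ge W$ converge to $W$ locally uniformly. Fix $s$, and assume that for some $C$ the functions $\ell\mapsto W_n(y,\ell)-g\ell^2+C\ell$ are increasing for all $n$ and $|y-s|\le4$. Let $\nu_n$ be the law of $X_s$ under $P^{W_n}$, started at time $s-4$ from any law. Then $(\nu_n)$ is tight, and
\[
\|P^{W_n}_{s,\nu_n}-P^W_{s,\nu_n}\|_{\rm TV}\to0 .
\]
\end{lemma}

\begin{proof}
We may assume $X_{s-4}>0$. Given $X_{s-4}$, conditioning on $X_{s+4}>0$ raises the law, by (M1). Given both end values, replacing $W_n$ by $g(\ell-a)^2$ raises it again if $2ga\ge C$. Lemma \ref{conc}, with $\varrho\equiv a$, gives $\nu_n((2a,\infty))\le C'e^{-ca^{3/4}}$ for all large $a$. This proves tightness.

For starting values $\ell\le K$, the pairs $(\sup X,\zeta)$ are tight under the unweighted laws. The weights are uniformly bounded because $W_n\ge W$. They therefore converge in $L^1$, uniformly in $\ell\le K$, and the limiting normalizations are bounded below. The second claim follows.
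\end{proof}

\begin{proposition}\label{edge}
As $s\to-\infty$, uniformly in $\ell>0$, the pair $(X,\zeta)$ under $\hat P^W_{s,\ell}$ converges in law to a pair $(\cL,\zeta_\infty)$. Moreover, $\zeta_\infty=\sup\{y:\cL(y)>0\}$ has the law of $\sigma\chi_\beta$.
\end{proposition}

\begin{proof}
We keep $f$ fixed and display the dependence on $g$. Fix $y\in\R$, and put $G_g(y)=\mathbb P(\sigma\chi_\beta>y)$. This is continuous in $g$. For large negative $t$, let
\[
a_t=\frac{f|t|}{2g},\qquad\ell^\pm_{t,g}=a_t\pm3a_t^{7/8},\qquad p^\pm_{t,g}=P^W_{t,\ell^\pm_{t,g}}(\zeta>y).
\]

\emph{Step 1: a bracket for all initial laws.} Let $s\le t-4$, and let $\nu$ be arbitrary. Lemma \ref{conc}, the Markov property at $t$ and (M2) give
\begin{equation}\label{bracket}
p^-_{t,g}-\eta\le P^W_{s,\nu}(\zeta>y)\le p^+_{t,g}+\eta,\qquad\eta=P^W_{s,\nu}(\zeta\le t+4)+Ce^{-c|t|^{3/4}} .
\end{equation}

\emph{Step 2: the matrix model lies in the bracket.} In Theorem \ref{finite}, with $N$ large, substitute
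\[
y\to2\sqrt{N'}+\frac{y}{\sigma N'^{1/6}},\qquad\ell\to\frac{\ell}{\sigma N'^{1/6}} .
\]
This preserves BESQ$^0$ and, since $\beta^2/(8\sigma^3)=f$, turns $W_N$ into
\[
\widetilde W_N(y,\ell)=g\ell^2+fy\ell+\frac{f}{4\sigma N'^{2/3}}\,\ell\Big(y+\frac{\beta\ell}4\Big)^2 .
\]
Lemma \ref{stable} applies, because $\partial_\ell[\ell(y+\beta\ell/4)^2]\ge-y^2/3$. Start the diffusion of Theorem \ref{finite} at the rescaled time $t-8$. By \eqref{rrv} and Lemma \ref{stable}, we obtain laws $\nu_N$ such that
\[
P^W_{t-4,\nu_N}(\zeta>y')\longrightarrow\frac{G_g(y')}{G_g(t-8)}\qquad\text{for all }y'>t-4 .
\]
Insert these laws in \eqref{bracket}. Letting $N\to\infty$ and then $t\to-\infty$ gives, for every $g>0$,
\begin{equation}\label{half}
\limsup_{t\to-\infty}p^-_{t,g}\le G_g(y)\le\liminf_{t\to-\infty}p^+_{t,g}.
\end{equation}

\emph{Step 3: closing the bracket by varying $\beta$.} Let $g'<g<g''$. For large $|t|$ we have $\ell^+_{t,g}\le\ell^-_{t,g'}$ and $\ell^+_{t,g''}\le\ell^-_{t,g}$. Increasing $g$ multiplies the weight by a decreasing functional. So (M1) and (M2) give
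\[
p^+_{t,g''}\le p^-_{t,g}\le p^+_{t,g}\le p^-_{t,g'} .
\]
Apply \eqref{half} at $g'$ and $g''$, and then let $g',g''\to g$. It follows that both $p^\pm_{t,g}$ tend to $G_g(y)$. After time $s+1$, the law $\hat P^W_{s,\ell}$ has the form $P^W_{s+1,\nu}$. Thus \eqref{ext} and \eqref{bracket} imply
\begin{equation}\label{zetalim}
\lim_{s\to-\infty}\ \sup_{\ell>0}\big|\hat P^W_{s,\ell}(\zeta>y)-G_g(y)\big|=0 .
\end{equation}

\emph{Step 4: convergence of the path.} By scaling and bounded convergence, the law of $(X,\zeta)$ under $P^W_{y,\ell}$ is weakly continuous in $\ell\ge0$. In particular, $p(\ell)=P^W_{y,\ell}(\zeta>y+1)$ is continuous. It is also strictly increasing. To see this, run copies from $\ell<\ell'$ independently until they meet, and together afterwards. With positive probability they stay on opposite sides of $(\ell+\ell')/2$ until time $y+1$, and the lower one has died by then.

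Let $\mathcal N_s$ be the set of laws of $X_y$ under $\hat P^W_{s,\ell}$, $\ell>0$. The union of these sets over $s\le y-5$ is tight, by Lemma \ref{stable} with $W_n=W$. Take $s_n\to-\infty$ and $\ell_n\le\ell_n'$, and let $\nu,\nu'$ be limits of the corresponding laws along a common subsequence. By (M2), $\nu'$ dominates $\nu$. By \eqref{zetalim}, $\int p\,d\nu=\int p\,d\nu'$. Hence $\nu=\nu'$, and the diameter of $\mathcal N_s$ in the bounded Lipschitz metric tends to zero.

For $s'\le s-1$, condition on $\zeta>s+1$ and use \eqref{ext}. This shows that each element of $\mathcal N_{s'}$ is within $Ce^{-cs^2}$ of a mixture of elements of $\mathcal N_s$. The law of $X_y$ therefore converges, uniformly in $\ell$. By the Markov property and weak continuity, so does the law of $(X|_{[y,\infty)},\max(\zeta,y))$. These limits are consistent in $y$. Together with \eqref{zetalim}, they define $(\cL,\zeta_\infty)$ with the stated properties.
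\end{proof}

\section{Application to the extremes of the polymer}

\subsection{Fixed chemical potential}

For $b\ge0$, define a $\sigma$-finite measure $M_b$ on functions $(X_x)_{x\in\R}$ as follows. The value $X_0$ has Lebesgue measure on $(0,\infty)$. Given $X_0$, the two halves are independent. The process $(X_{-x})_{x\ge0}$ is BESQ$^0$, while $(X_x)_{x\ge0}$ has dimension $2$ on $[0,b]$ and dimension $0$ afterwards. If $\E_T^{0\to b}$ denotes the Brownian bridge, then for every functional $F\ge0$,
\begin{equation}\label{rk}
\int_0^\infty dT\,\frac{e^{-b^2/2T}}{\sqrt{2\pi T}}\ \E_T^{0\to b}[F(L)]=M_b[F(X)] .
\end{equation}
This is a standard form of the Ray--Knight theorems \cite[Ch.~VI and XI]{RY}. Indeed, the left side is the integral over $h>0$ of the expectation for Brownian motion stopped when its local time at $b$ reaches $h$. One then reverses the piece on $[0,b]$, using the symmetry of BESQ$^2$ with respect to Lebesgue measure. Under \eqref{rk}, the duration is $T=\int X$, and the extremes of the path are the ends of the support of $X$.

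Let $v,V,\mu$ be as in Theorem \ref{convex}, and put $\varrho=(\mu-V)/2g$. By convexity, $\varrho_+$ is $f/2g$-Lipschitz, and $2g\varrho(x)\ge v(1)(m-|x|)$ on $[-m,m]$. Define
\begin{equation}\label{energy}
\cE_m(X)=g\int X^2+\int(V-\mu)X+g\int\varrho_+^2=g\int(X-\varrho_+)^2+\int(V-\mu)_+X\ \ge0 .
\end{equation}
Let $Q_{m,b}$ be the probability measure proportional to $e^{-\cE_m}M_b$. Its finite-dimensional densities are again products of totally positive kernels and one-point factors, so (M1) applies to it. Constants may now depend on $g$ and $v$. The following lemma is proved in Appendix B.

\begin{lemma}\label{global}
For large $m$ and $0\le b\le m+2\sqrt m$, we have $e^{-Cm^{3/2}}\le M_b[e^{-\cE_m}]\le Cm$, and
\[
Q_{m,b}\big(X>0\text{ on }[-m/2,m/2]\big)\ge1-e^{-cm^3}.
\]
\end{lemma}

\begin{proposition}\label{gc}
Let $m\to\infty$, with $0\le b=b(m)\le m+2\sqrt m$. Under $Q_{m,b}$, the lower edge converges in law to $(\cL,\zeta_\infty)$. If also $m-b\to+\infty$, the two edges converge jointly to independent copies of this pair.
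\end{proposition}

\begin{proof}
Given $X$ on $[0,b]$, the two outer pieces are independent. In the coordinate $y=|x|-m$, their laws are of the form $P^{W_m}_{s,\ell}$, with $s=-m$ and $s=b-m$ respectively, where
\[
W_m(y,\ell)=g\ell^2+m\big[v(1+y/m)-v(1)\big]\ell .
\]
By convexity and differentiability at $1$, these potentials satisfy the hypotheses of Lemma \ref{stable}.

The left piece survives for a unit of time with probability tending to one, by Lemma \ref{global}. If $m-b\to\infty$, the same is true of the right piece: use Lemma \ref{global} when $b<1$, and the second part of Lemma \ref{survive} when $b\ge1$. Conditioning on survival preserves the conditional independence and gives the laws $\hat P^{W_m}_{s,\ell}$.

Fix a large negative $t$. By Lemma \ref{stable} and \eqref{ext}, the restriction of $\hat P^{W_m}_{s,\ell}$ to $[t,\infty)$ is within $o(1)+Ce^{-ct^2}$ in total variation of a mixture of the laws $\hat P^W_{t,\ell'}$. This is uniform in $\ell$ and in $s\le t-5$. Let $m\to\infty$, then $t\to-\infty$, and apply Proposition \ref{edge}.
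\end{proof}

By \eqref{rk}, the case $b=0$ is Theorem \ref{convex}.

\subsection{Fixed length}

We now take $v(x)=f|x|$. Write $T_0$ for the prescribed duration, $m_T=\sqrt{\beta T/2}$, $m=m_{T_0}$ and $\varepsilon=m^{-1/4}$. We first relax the constraint $T=T_0$. Let $q(T)=(2\pi T)^{-1/2}$ for the ring and $q(T)=1$ for the open chain. Let $\widetilde Q$ be the law of a duration $T$ and a Brownian bridge, respectively a Brownian motion, of that duration, sampled with weight
\[
q(T)\,e^{-\cE_m(L)-\varepsilon|T-T_0|}\,dT .
\]

\begin{lemma}\label{smooth}
Under $\widetilde Q$, the variable $\varepsilon(T-T_0)$ is tight as $T_0\to\infty$. With $\kappa=\sqrt{T_0/T}$, the total variation distance between the law of $(\kappa B_{t/\kappa^2})_{t\le T_0}$ and the polymer measure of duration $T_0$ tends to zero.
\end{lemma}

\begin{proof}
Let $\omega_t=T^{-1/2}B_{Tt}$, $t\le1$, be the shape of the path. Both terms in \eqref{ham} scale in the same way, so $H_T=T^{3/2}H_1(\omega)$. Here $\cE_m=H_T-fmT+f^2m^3/6g$, and $T=fm_T^2/2g$. Hence
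\[
\cE_m=T^{3/2}\hat H(\omega)+\Delta(T),\qquad\Delta(T)=\frac{f^2}{6g}(m_T-m)^2(2m_T+m),
\]
where $\hat H=H_1-f^2m_1^3/3g$. Taking $m=m_T$ in \eqref{energy} shows that $\hat H\ge0$.

Put $\Xi(T)=\E\,e^{-T^{3/2}\hat H}$, a decreasing function bounded by $1$. Under $\widetilde Q$, the density of $T$ is proportional to $qe^{-\Delta}\Xi$. Given $T$, the shape has the polymer law of duration $T$, whose expectation we denote by $\langle\cdot\rangle_T$.

Lemma \ref{global} and \eqref{rk} give $\int qe^{-\Delta}\Xi\,dT\ge e^{-Cm^{3/2}}$; for the open chain, integrate over $b\in[0,1]$. The range $T\le T_0/2$ contributes at most $e^{-cm^3}$, and $\int qe^{-\Delta}dT\le Cm^2$. Hence $\Xi(T_0/2)\ge e^{-Cm^{3/2}}$. As $T_0$ is arbitrary, $\Xi(T)\ge e^{-CT^{3/4}}$ for all large $T$. Nonnegativity of relative entropy gives $T^{3/2}\langle\hat H\rangle_T\le-\log\Xi(T)$, and so
\begin{equation}\label{excess}
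0\le\langle\hat H\rangle_T\le CT^{-3/4}.
\end{equation}

For $T\ge T_0/2$, it follows that
\[
|(\log\Xi)'(T)|=\tfrac32\sqrt T\,\langle\hat H\rangle_T\le Cm^{-1/2}=o(\varepsilon).
\]
Also $\Delta(T)=o(1)+\varepsilon\cdot0$ uniformly for $|T-T_0|\le1/\varepsilon$, since $\Delta(T)\le C(T-T_0)^2/m$ there. The full density of $T$ is $qe^{-\Delta}\Xi$ times the relaxation factor $e^{-\varepsilon|T-T_0|}$. Relative to its value at $T_0$, it is at least $c$ for $|T-T_0|\le1/\varepsilon$, and at most $Ce^{-\varepsilon|T-T_0|/2}$ for $T\ge T_0/2$. The range $T\le T_0/2$ has probability at most $e^{-cm^3}$. This proves tightness.

The sum of the two relative entropies between the shape laws at $T$ and $T_0$ equals
\[
(T^{3/2}-T_0^{3/2})\big(\langle\hat H\rangle_{T_0}-\langle\hat H\rangle_T\big).
\]
By \eqref{excess}, this is $O(m^{-1/4})$ when $T-T_0=O(1/\varepsilon)$. Pinsker's inequality completes the proof.
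\end{proof}

Under $\widetilde Q$ we have $m(\kappa-1)\to0$ in probability, and the rescaled path has local time $\kappa L(\cdot/\kappa)$. It therefore suffices to prove Theorems \ref{main} and \ref{free} under $\widetilde Q$.

Given $B_T=b\ge0$, the local time has the law $\widetilde Q_b\propto e^{-\cE_m-\varepsilon|T-T_0|}M_b$, where $T=\int X$. Note that $\cE_{m\pm\varepsilon/f}=\cE_m\mp\varepsilon T+\text{const}$. The function $T-|T-T_0|$ is increasing, and $-T-|T-T_0|$ is decreasing. So (M1) gives
\begin{equation}\label{sandwich}
Q_{m-\varepsilon/f,\,b}\ \preceq\ \widetilde Q_b\ \preceq\ Q_{m+\varepsilon/f,\,b}.
\end{equation}
Since $\varepsilon\to0$, the two outer laws have the same edge limits. In a monotone coupling, the difference between the two outer edges then tends to zero in probability, and the middle edge lies between them. Thus Proposition \ref{gc} also holds for $\widetilde Q_b$, when $b\le m+\sqrt m$. Taking $b=0$ proves Theorem \ref{main} for the ring.

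\subsection{The free end and the transition at $\beta=6$}

For the open chain, the density of $|B_T|$ under $\widetilde Q$ is proportional to
\[
Z(b)=M_b\big[e^{-\cE_m-\varepsilon|T-T_0|}\big].
\]

\begin{lemma}\label{endweight}
There is a constant $d_0$ such that, uniformly for large $m$,
\begin{align}
Z(m-d)&=Z(0)\,(d/m)^{(2-\beta)/4}\big(1+O(d^{-1/8})\big),&&d_0\le d\le m,\label{power}\\
Z(b)&\le Ce^{-c(b-m)}Z(m-d_0),&&b\ge m-d_0.\label{tail}
\end{align}
\end{lemma}

\begin{proof}
Let $0\le b<b'=m-d$, with $m-b\le2d$. Let $A$ be the event that $|X-\varrho|\le C_1d^{7/8}$ on $[b,b']$, where $C_1$ is a large constant.

Under each of the four laws $Q_{m\pm\varepsilon/f,b}$ and $Q_{m\pm\varepsilon/f,b'}$, the field is positive on $[-4,b'+4]$ with probability at least $1-Ce^{-cd^2}$. This follows from Lemmas \ref{survive} and \ref{global} and from \eqref{ext}. By \eqref{rn}, the conditional laws on intervals, given positive end values, have the form required in Lemma \ref{conc}. The points $b_j$ are the ends of the polymer that lie in the interval, and $D$ is the part not between the two ends. Apply that lemma on $O(d)$ intervals. Then use \eqref{sandwich} separately for the upper and lower constraints in $A$. We obtain
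\[
\widetilde Q_b(A),\ \widetilde Q_{b'}(A)\ \ge\ 1-Cde^{-cd^{3/4}} .
\]

The density of $M_{b'}$ with respect to $M_b$ is \eqref{rn} on $[b,b']$. Since $\varrho(x)=2(m-x)/\beta$, on $A$ this density equals
\[
\Big(\frac{m-b'}{m-b}\Big)^{1/2}\exp\Big(\frac\beta4\log\frac{m-b}{m-b'}\Big)\big(1+O(d^{-1/8})\big).
\]
Integrating over $A$ gives the same expression for $Z(b')/Z(b)$. Multiplying over dyadic scales proves \eqref{power}, because the errors are summable.

Now let $b\ge b_0=m-d_0$. By additivity, a field under $M_b$ is a sum $X+Y$, where $X$ is distributed according to $M_{b_0}$. The independent process $Y$ starts from $0$ at $b_0$, and has dimension $2$ on $[b_0,b]$ and $0$ afterwards. Dropping the cross term $2g\int XY$, and using $\varepsilon\le1$, gives
\[
\frac{Z(b)}{Z(b_0)}\le\E\exp\Big(-\int_{b_0}^\infty\big[gY_x^2+(f(x-m)-1)Y_x\big]dx\Big).
\]
Put $b_1=m+2/f$. The integrand is bounded below on $[b_0,b_1]$, and is at least $Y_x$ for $x\ge b_1$. By the Cameron--Martin formula, the expectation is at most $C/\cosh(\sqrt2\,(b-b_1)_+)$. This proves \eqref{tail}.
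\end{proof}

\begin{proof}[Proof of Theorem \ref{free}, and of Theorem \ref{main} for the open chain]
The exponent $(2-\beta)/4$ is greater than, equal to, or less than $-1$ according as $\beta<6$, $\beta=6$ or $\beta>6$. Integrating \eqref{power} and \eqref{tail} gives (i), (ii) and (iii). In every case, $|B_T|\le m+\sqrt m$ with probability tending to one. If $\beta\le6$, then also $m-|B_T|\to\infty$ in probability. Condition on $B_T$, use reflection symmetry, and apply Proposition \ref{gc} to $\widetilde Q_b$. This gives the remaining statements.
\end{proof}

\section{Conclusion and perspectives}

We have shown that every Tracy--Widom law is the limit law of the maximum of a single self-repelling Brownian ring. The Dyson index is four times the ratio of the repulsion to the confining force.

This picture gives a simple heuristic for the two tails. To push the maximum down by $\sigma x$, one must empty a layer of the profile $\varrho$, at a cost $g\int_{-\sigma x}^0\varrho^2=\beta x^3/24$. To push it up by $\sigma x$, one sends two strands into the linear potential, at a cost $\frac43\sqrt{2f}\,(\sigma x)^{3/2}=\frac23\beta x^{3/2}$. These are the known exponents \cite{RRV}. By Theorem \ref{main}, the complete tail expansions of \cite{Duan} apply to the limit law of the polymer.

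Several questions remain. For the open chain with $\beta>6$, we have not determined the law of the edge that carries the free end. For general convex traps we have treated only rings at fixed chemical potential, since Lemma \ref{smooth} uses the homogeneity of $|x|$. It would be natural to treat weakly self-avoiding walks on $\mathbb Z$ as well. Finally, our correspondence concerns only the largest eigenvalue. We do not know whether some observable of the polymer has the law of the first gap studied in \cite{PS}.

\appendix

\section{Estimates in the bulk}

\subsection{A lower bound for bridges}

Let $J$ be an interval of length between $1/2$ and $2$ on which $|\varrho-a|\le4\Lambda$, with $a\ge a_0$. Let $K\ge a$. We claim that, for a BESQ$^0$ or BESQ$^2$ bridge on $J$ with end values in $(0,K]$,
\begin{equation}\label{bridge}
\E\,e^{-g\int_J(X-\varrho)^2}\ge e^{-CK^{3/2}} .
\end{equation}
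Such a bridge is a mixture of squared moduli of Brownian bridges in $\R^4$ or $\R^2$, whose end points have norm at most $\sqrt K$. Fix these end points. Let $\gamma$ move linearly to a point of norm $\sqrt a$ in time $K^{-1/2}$, rest there, and move linearly to the final point during the last $K^{-1/2}$ units of time. Then $\int|\gamma'|^2\le8K^{3/2}$. By the Cameron--Martin theorem, the Brownian bridge stays within distance $1$ of $\gamma$ with probability at least $ce^{-4K^{3/2}}$. On this event, $\int_J(X-\varrho)^2\le CK^{3/2}+Ca$. This proves \eqref{bridge}.

\subsection{Proof of Lemma \ref{survive}}

By (M2) we may assume $\ell\le1$. Let $p$ be the unweighted probability of $\{\zeta>s+1\}$. Since $W\ge-g\varrho^2$, the unnormalized weight of $\{s+1<\zeta\le s+2\}$ is at most $p\exp(g\int_s^{s+2}\varrho^2)$.

In either dimension, the explicit transition densities show that $X_{s+1}$ and $X_{s+3}$ both lie in $[1/2,1]$ with unweighted probability at least $cp$. From time $s+3$, the process then dies within a unit of time without exceeding $2$ with probability at least $c$, and $W\le0$ along such a continuation. Apply \eqref{bridge} on $[s,s+1]$ and $[s+1,s+3]$ with $K=a$. The weight of $\{\zeta>s+1\}$ is thus at least
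\[
cp\exp\Big(g\int_s^{s+3}\varrho^2-Ca^{3/2}\Big).
\]
The ratio of the two weights is at most $e^{-ca^2}$ for large $a$.\qed

\subsection{Proof of Lemma \ref{conc}}

We will resample the path between a first and a last hitting time, as in \cite{CH}. This is justified by the strong Markov property of the weighted bridge and of its time reversal. Put $h=a^{7/8}$.

\emph{Step 1: the path visits $[a-h,a+h]$ on each side.} Choose unit intervals $I_-\subset[y_0-4,y_0-1]$ and $I_+\subset[y_0+1,y_0+4]$ with no $b_j$ in their interiors. Given its end values, the path on $I_\pm$ is a BESQ$^0$ or BESQ$^2$ bridge weighted by $e^{-g\int(X-\varrho)^2}$. Suppose that $J\subset I_\pm$ has length at least $1/2$, and that its end values are at most $K$, with $K\ge a$. Then \eqref{bridge} shows that
\begin{equation}\label{small}
\int_J(X-\varrho)^2\le K^{7/4}/100
\end{equation}
with conditional probability at least $1-e^{-cK^{7/4}}$.

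If $K\ge4a$, then $X>K/2$ implies $X-\varrho\ge K/5$. So \eqref{small} forces $X$ to take a value at most $K/2$ within distance $K^{-1/4}$ of each end of $J$. Replace $J$ by the interval between the first and last such points, and replace $K$ by $K/2$.

Start with $J=I_\pm$ and with $K=2^ja$, $j\ge1$, larger than both end values. Iterate until $K=2a$. The total length removed is at most $Ca^{-1/4}\le1/2$, and the total failure probability is at most $Ce^{-ca^{7/4}}$. Both bounds are independent of $j$. For $K=2a$, \eqref{small} forces a visit to $[a-h,a+h]$, since otherwise the integral would be at least $(h-4\Lambda)^2/2$.

\emph{Step 2: the path stays close between the visits.} Let $J$ now be the interval from the first visit to $[a-h,a+h]$ in $I_-$ to the last visit in $I_+$. It contains $[y_0-1,y_0+1]$ and has length at most $8$. Condition on the path outside $J$, and restrict $R$ and $k$ to $J$.

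To bound the probability that $\sup_JX>a+3h$, raise both end values to $a+2h$ and then condition on $\inf_JX\ge a+h$. On this event the weight $e^{-g\int(X-\varrho)^2}$ is decreasing, and we remove it. By (M1) and (M2), each operation raises the law. The probability is therefore at most
\begin{equation}\label{ratio}
\frac{\E[R;\ \sup X>a+3h]}{\E[R;\ \inf X\ge a+h]},
\end{equation}
where the expectations refer to the unweighted BESQ$^2$ bridge.

For such a bridge from $x$ to $x$, of duration between $2$ and $8$, the variable $\sup|\sqrt X-\sqrt x|$ has Gaussian tails uniformly in $x$. Indeed, $\sqrt X$ is the modulus of a planar Brownian bridge whose final point lies on a circle through its initial point, with a Gaussian weight in the distance between the two. Moreover, $R\le(\sup X)^{k/2}$ always, and $R\ge ca^{k/2}$ when $\inf X\ge a/2$. Hence \eqref{ratio} is at most $Ce^{-ch^2/a}=Ce^{-ca^{3/4}}$.

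For the event $\inf_JX<a-3h$, lower the end values to $a-2h$, condition on $\sup_JX\le a-h$, and remove the weight, which is now increasing. The same estimates apply.\qed

\section{Proof of Lemma \ref{global}}

Let $m'=m+2\sqrt m$ and $u_*=\sqrt{\varrho_++4}$. Consider the event that $|\sqrt X-u_*|\le m^{-1/4}$ on $[-m',m']$, and that on each side $X$ then dies within a unit distance without exceeding $10$. On this event, $X\ge1$ and $|X-\varrho_+|\le Cm^{1/4}$ on $[-m',m']$. Also $(V-\mu)_+\le C\sqrt m$ on the support of $X$. Hence $\cE_m\le Cm^{3/2}$.

The values of $X_0$ with $|\sqrt{X_0}-u_*(0)|\le m^{-1/4}/2$ have Lebesgue measure at least $c$. From such a value, a Brownian motion stays in either half of the tube with probability at least
\[
\exp\Big(-Cm^{3/2}-\frac12\int(u_*')^2\Big)\ge e^{-C'm^{3/2}},
\]
by the small ball estimate and the Cameron--Martin theorem. In the tube, the densities \eqref{girs} are at least $e^{-Cm}$. The two final extinctions have probability at least $c$. This proves the lower bound on $M_b[e^{-\cE_m}]$.

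Next, $\varrho+1/2g\le0$ for $|x|\ge m+1/f$. Pointwise minimization gives
\[
\cE_m-T\ge-g\int\big[(\varrho+1/2g)_+^2-\varrho_+^2\big]\ge-Cm^2 .
\]
Together with $\cE_m\ge0$ and \eqref{rk}, this yields
\[
M_b[e^{-\cE_m/2}]\le\int_0^\infty\min\big(1,e^{(Cm^2-T)/2}\big)\frac{dT}{\sqrt{2\pi T}}\le Cm ,
\]
which implies the upper bound. Finally, if $X$ vanishes at a point of $[-m/2,m/2]$, then it vanishes on $[m/2,m]$ or on $[-m,-m/2]$, and so $\cE_m\ge cm^3$. The $Q_{m,b}$-probability of this event is at most $Cm\,e^{-cm^3/2+Cm^{3/2}}$.\qed

\bigskip
\noindent\emph{Two corrections to the wording of the proof of Lemma \ref{smooth}.} In its second paragraph, the density of $T$ under $\widetilde Q$ should read $qe^{-\Delta}\Xi\,e^{-\varepsilon|T-T_0|}$, as it is used in the tightness argument. The integral bounded through Lemma \ref{global} is correctly taken without the last factor. The expression ``$o(1)+\varepsilon\cdot0$'' should read ``$o(1)$''. No statement is affected.

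\end{document}
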